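# How Far Can Drifting Step? The Critical Step Size of the Frozen-Field Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models move each generated sample along a velocity field frozen by a stop-gradient. Turan, Dufour and Ovsjanikov (2026) interpret this update as the explicit counterpart of a JKO scheme for the smoothed KL divergence, but they prove descent only for the implicit scheme and its continuous-time limit. We determine how long the explicit step can be. *For $N$ particles, the largest step that never increases the smoothed KL is $(1+o(1))\sqrt{\pi/\log N}$, in every dimension and at every bandwidth.* The proof bounds the curvature felt by a sample by the square root of its surprisal. The same bound gives a per-sample step that descends for all distributions of finite variance, which no fixed step does.

We then show that in high dimension the worst case is the rule. For every well-conditioned target whose intrinsic dimension exceeds a multiple of $\log N$, *every* local minimizer has curvature of order $\sqrt{\log N}$. Hence no fixed point is stable beyond a step of order $1/\sqrt{\log N}$. The Gaussian mean-shift drift omits one of the two smoothings in the variational velocity. For this drift, stability is lost already at a step of order $1/\log N$, and that order is attained.

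## 1 Introduction

A drifting model (Deng et al., 2026) trains a one-step generator by regressing each output $x$ onto the frozen target $x+V_{p,q}(x)$. Here $p$ is the data law and $q$ is the current model law. With a Gaussian kernel of bandwidth $\sigma$, the field $V_{p,q}$ is a difference of smoothed scores.

Turan et al. (2026) give this update a variational reading. They introduce the energy $F_\sigma[q]=\sigma^2\,\mathrm{KL}(q*\varphi_\sigma\,\|\,p*\varphi_\sigma)$ and show that its JKO scheme (Jordan et al., 1998) descends. Freezing the JKO velocity $v_\sigma$ gives the explicit step $x\mapsto x+\tau v_\sigma(x)$, and $v_\sigma$ is in turn approximated by the drift.

Their link between the implicit and explicit schemes is an estimate as $\tau\to0$. Its constant involves the reciprocal of a lower bound on $q*\varphi_\sigma$, which can be exponentially large. The algorithm, however, uses $\tau=1$. This raises three questions.

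1. *Descent.* For which $\tau$ does the frozen-field step decrease $F_\sigma$?
2. *Typicality.* Does the restriction come from exotic configurations, or from those that training is meant to find?
3. *The two velocities.* Does replacing $v_\sigma$ by $V_{p,q}$ change the answer?

Let $\tau_N^\star$ be the largest step up to which descent holds for all targets and all configurations of $N$ particles. We prove that, for all $N\ge2$, $d\ge1$ and $\sigma>0$,

$$
\left|\frac1{\tau_N^\star}-\sqrt{\frac{\log N}{\pi}}\right|\le\frac32 .\tag{1}
$$

For example, $\tau=1/4$ is safe for up to $10^8$ particles, whatever the data.

Our contributions are as follows.

1. **A curvature–surprisal inequality** (§4). It is pointwise and dimension-free, and its leading constant is optimal.
2. **The critical step** (§5.1). We prove (1), together with a dimension-free rate of convergence to stationarity.
3. **Every local minimizer is sharp** (§5.2). For high-dimensional targets, the order $1/\sqrt{\log N}$ also decides whether any stable fixed point exists.
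4. **The kernel drift is stiffer** (§5.3). It has no stable fixed point beyond order $1/\log N$. We compute the exact stability threshold of a simplex equilibrium (§6.2).
5. **A step rule for arbitrary distributions** (§6.1). Scaling each sample's step by its surprisal restores descent on all of $\mathcal P_2(\mathbb R^d)$.

## 2 Background

The step $\tau$ is unchanged by the rescaling $x\mapsto x/\sigma$, so we set $\sigma=1$. Throughout, $Z\sim\mathcal N(0,I_d)$ has density $\varphi$, all laws lie in $\mathcal P_2(\mathbb R^d)$, and $\bar\mu=\mu*\varphi$. We write $\kappa=\mathbb E|Z_1|=\sqrt{2/\pi}$.

**Posterior moments.** For $X\sim\mu$ independent of $Z$, let $m_\mu(y)$ and $C_\mu(y)$ be the mean and covariance of $X$ given $X+Z=y$. Tweedie's formulas read

$$
\nabla\log\bar\mu(y)=m_\mu(y)-y,\qquad \nabla^2\log\bar\mu(y)=C_\mu(y)-I .
$$

The posterior mean of $e^{|X-y|^2/2}$ equals $\varphi(0)/\bar\mu(y)$. Jensen's inequality therefore gives the classical bound

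$$
|m_\mu(y)-y|^2+\operatorname{tr}C_\mu(y)\le2\log\frac{\varphi(0)}{\bar\mu(y)} .\tag{2}
$$

The right side grows at most quadratically in $y$. This justifies the differentiations under Gaussian expectations below.

**Surprisal.** Define

$$
\ell_\mu(x)=\mathrm{KL}\big(\mathcal N(x,I)\,\|\,\bar\mu\big),\qquad H_\mu(x)=\mathbb E\,C_\mu(x+Z)\succeq0 .
$$

Up to a constant, $\ell_\mu(x)=-\mathbb E\log\bar\mu(x+Z)$. Hence

$$
\nabla\ell_\mu(x)=x-\mathbb E\,m_\mu(x+Z),\qquad\nabla^2\ell_\mu=I-H_\mu .
$$

The average $\int\ell_\mu\,d\mu$ is the mutual information $I(X;X+Z)$.

## 3 The Frozen-Field Scheme

The energy is $F[q]=\mathrm{KL}(\bar q\,\|\,\bar p)=\int(\ell_p-\ell_q)\,dq$. The *kernel drift* and the *variational velocity* are

$$
V_{p,q}=m_p-m_q,\qquad v[q]=\nabla\ell_q-\nabla\ell_p=\varphi*V_{p,q}.
$$

For $\mathbf x=(x_1,\dots,x_N)$, let $q=q_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. If the generator fits its frozen targets exactly, the two updates are

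$$
x_i\leftarrow x_i+\tau\,v[q](x_i)\quad\text{(variational step)},\qquad x_i\leftarrow x_i+\tau\,V_{p,q}(x_i)\quad\text{(kernel step)}.
$$

We call a fixed point *linearly stable* if the Jacobian of the update has spectral radius at most one.

Splitting $\log(\bar q'/\bar p)$ at $\bar q$ gives, for any $q$ and $q'$,

$$
F[q']=F[q]+\int(\ell_p-\ell_q)\,d(q'-q)+\mathrm{KL}(\bar q'\,\|\,\bar q),\qquad \mathrm{KL}(\bar q'\,\|\,\bar q)\le\tfrac12W_2^2(q',q).\tag{3}
$$

The inequality follows from joint convexity of KL.

Put $\Phi(\mathbf x)=NF[q_{\mathbf x}]$, a smooth function on $\mathbb R^{Nd}$, and let $w_j(y)=\varphi(y-x_j)/(N\bar q(y))$ be the posterior weights. Differentiating (3) along $q'=q_{\mathbf x+t\mathbf u}$ gives $\nabla_i\Phi=-v[q](x_i)$. So the variational step is gradient descent on $\Phi$. A second differentiation gives

$$
\nabla^2\Phi[\mathbf u,\mathbf u]=\sum_iu_i^\top(H_q-H_p)(x_i)\,u_i+G(\mathbf u),\qquad G(\mathbf u)=N\!\int\!\Big(\sum_jw_j(y)\,u_j\cdot(y-x_j)\Big)^2\bar q(y)\,dy .\tag{4}
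$$

By Jensen's inequality, $0\le G(\mathbf u)\le\sum_i|u_i|^2$. If only particle $i$ moves, in direction $u$, then $G=\mathbb E[w_i(x_i+Z)(u\cdot Z)^2]$.

The only term of (4) that can be large and positive is therefore $H_q$.

## 4 Curvature Is at Most the Square Root of Surprisal

By (2), the posterior covariance is at most linear in the negative log-density. One more Gaussian smoothing improves this to a square root and removes the dimension.

**Theorem 4.1 (Curvature–surprisal inequality).** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ and $\rho_\mu=\sqrt{2\ell_\mu+1}$. For every $x$,*

$$
|\nabla\ell_\mu(x)|\le\rho_\mu(x),\qquad H_\mu(x)\preceq\big(\kappa\rho_\mu(x)+1.61\big)I .
$$

*In particular, $\rho_\mu$ is $1$-Lipschitz.*

*Proof.* See A.1.

For $N$ particles we have $\bar q\ge\varphi(\cdot-x_i)/N$, so

$$
\ell_q(x_i)\le\log N\qquad\text{for every configuration and every }i.\tag{5}
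$$

## 5 Consequences for the Step Size

### 5.1 The Critical Step

Set $L_N=2\sqrt{\log N/\pi}+3$.

**Theorem 5.1 (Critical step).** *Let $N\ge2$ and $d\ge1$.*

*(i) For every target, $\nabla^2\Phi\preceq L_NI$ on $\mathbb R^{Nd}$. Hence the variational step satisfies*

$$
F[q^{n+1}]\le F[q^n]-\tau\Big(1-\frac{\tau L_N}2\Big)\|v[q^n]\|_{L^2(q^n)}^2 .
$$

*For $\tau=1/L_N$, this gives $\min_{n<T}\|v[q^n]\|^2_{L^2(q^n)}\le2L_NF[q^0]/T$.*

*(ii) If $\tau(L_N-6)>2$, there are an isotropic Gaussian target and a configuration at which the variational step strictly increases $F$.*

*Together, (i) and (ii) give (1).*

*Proof.* See A.2.

Part (ii) also shows that the constant $\kappa$ in Theorem 4.1 cannot be lowered. Letting $N$ grow answers the question for densities.

**Corollary 5.2 (No universal step).** *For every $\tau>0$ and $d\ge1$, there are a Gaussian $p$ and a smooth positive density $q$ such that $F[(\mathrm{Id}+\tau v[q])_\#q]>F[q]$.*

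*Proof.* See A.3.

### 5.2 Is the Worst Case Typical?

The example behind Theorem 5.1(ii) places one or two particles between two heavy clusters and tunes the target to them. In high dimension no tuning is needed.

The *attraction* of the variational step is $a=-\nabla\ell_p$, and that of the kernel step is $a=m_p-\mathrm{Id}$. The matrix $I+Da$ equals $H_p$ in the first case and $C_p$ in the second. For $\eta\in(0,1]$, call $a$ **$(k,\eta)$-regular** if:

- **(A1)** for every $x$, all eigenvalues of $I+Da(x)$ are at most $1/\eta$, and at least $k$ of them are at least $\eta$;
- **(A2)** for some $x_0$ and all $x$, $|a(x)|\ge\eta|x-x_0|-1/\eta$.

Condition (A1) says that the target is at least $k$-dimensional at the scale of the bandwidth. Condition (A2) says that it is confining. Both attractions are regular for the following two families.

*Log-concave targets.* Let $p\propto e^{-U}$ on a $k$-dimensional affine subspace, with $\alpha I\preceq\nabla^2U\preceq\beta I$ and $\alpha>0$. By the Cramér–Rao and Brascamp–Lieb inequalities, $C_p$ lies between $(1+\beta)^{-1}$ and $(1+\alpha)^{-1}$ along the subspace. It vanishes in the normal directions. The average $H_p$ obeys the same bounds, so $\eta=\min\{\frac{\alpha}{1+\alpha},\frac1{1+\beta}\}$ works.

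*Gaussian mixtures.* Let $p=\mu*\mathcal N(0,s^2I_d)$, where $s>0$ and $\mu$ is supported in a ball of radius $r_0$. Then $m_p(y)-y=(\tilde m(y)-y)/(1+s^2)$ with $\tilde m(y)$ in that ball, and $\frac{s^2}{1+s^2}I\preceq C_p\preceq(1+r_0^2)I$. So we may take $k=d$, with $\eta$ depending only on $s$ and $r_0$.

**Theorem 5.3 (Every local minimizer is sharp).** *For each $\eta\in(0,1]$ there are $N_\eta$ and $c_\eta>0$ with the following property. Let $N\ge N_\eta$ and $k\ge72\eta^{-2}\log N$, and suppose that $-\nabla\ell_p$ is $(k,\eta)$-regular. Then every critical point of $\Phi$ with $\nabla^2\Phi\succeq0$ satisfies*

$$
c_\eta\sqrt{\log N}\le\lambda_{\max}(\nabla^2\Phi)\le L_N .
$$

*Consequently, the variational step has a linearly stable fixed point if $\tau\le2/L_N$, and has none if $\tau>2/(c_\eta\sqrt{\log N})$.*

*Proof.* See B.1.

The idea is to read the particles as a code for the channel $x\mapsto x+Z$. A particle that cannot be recognized from its noisy copy can lower the energy by moving in a direction that the target occupies and its neighbours do not. A particle that is always recognized feels no repulsion, so the target pulls it back. Local minimizers therefore sit at the decoding threshold. There the repulsion changes by order $\sqrt{\log N}$ over a distance of order one.

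Some assumption on the target is necessary. If $p$ is itself uniform on $N$ points, then at $q=p$ formula (4) reduces to $G$, and every $\tau\le2$ is linearly stable.

### 5.3 The Kernel Drift Is Stiffer

The kernel step is not a gradient step, and its Jacobian is not symmetric. The dispersion relation of Turan et al. gives it the rates $|\xi|^2e^{-|\xi|^2/2}\le2/e$, which would suggest stability for all $\tau\le e$. With finitely many particles in high dimension, the outcome is different.

**Theorem 5.4 (Step limit for the kernel drift).** *For each $\eta\in(0,1]$ there is $N_\eta$ with the following property. Let $N\ge N_\eta$ and $k\ge72\eta^{-2}\log N$, and suppose that $m_p-\mathrm{Id}$ is $(k,\eta)$-regular. If*

$$
\tau>\frac{64}{\eta^3\log N},
$$

*then the kernel step has no linearly stable fixed point.*

*Proof.* See B.2.

Proposition 6.2 shows that the order $1/\log N$ is attained. The convolution that separates $v$ from $V$ thus changes the order of the admissible step.

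**Corollary 5.5 (Non-convergence).** *In Theorems 5.3 and 5.4, for all but countably many $\tau$ above the instability threshold, the iterates fail to converge from Lebesgue-almost every initial configuration. For the kernel step, no $\tau\le1$ is exceptional if $p$ is not supported on a hyperplane.*

*Proof.* See B.3.

## 6 Choosing the Step

### 6.1 A Per-Sample Step That Always Descends

Corollary 5.2 rules out a fixed step for general distributions. Since Theorem 4.1 is pointwise, it suffices to slow down the surprising samples.

**Theorem 6.1 (Descent on $\mathcal P_2$).** *Let $p,q\in\mathcal P_2(\mathbb R^d)$. For every vector field $u\in L^2(q)$,*

$$
F[(\mathrm{Id}+u)_\#q]\le F[q]-\int v[q]\cdot u\,dq+\frac12\int(\kappa\rho_q+4)\,|u|^2\,dq .
$$

*In particular, the step $\tau(x)=1/(\kappa\rho_q(x)+4)$ gives*

$$
F[(\mathrm{Id}+\tau v[q])_\#q]\le F[q]-\frac12\int\tau(x)\,|v[q](x)|^2\,dq(x).
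$$

*Proof.* See C.1.

The rule does not involve the target. Both of its ingredients are averages over the jittered point $x+Z$. The velocity $v[q](x)$ is the mean drift at that point, and $\ell_q(x)$ is, up to a constant, minus the mean logarithm of the drift's repulsive normalizer.

### 6.2 An Exact Threshold for the Kernel Step

**Proposition 6.2 (Simplex equilibrium).** *Let $p=\mathcal N(0,I_d)$ and $d\ge N-1\ge1$. The centered regular simplex with squared edge length $2\log(N+1)$ is a fixed point of the kernel step. It is linearly stable if and only if*

$$
\tau\le\frac{4N}{(N+1)\log(N+1)} .
$$

*In particular, it is linearly stable for the unit step exactly when $N\le49$.*

*Proof.* See C.2.

The constants in Theorem 5.4 are crude, but this example shows the effect at ordinary batch sizes.

## 7 Related Work

**Theory of drifting.** The energy $F_\sigma$, its JKO scheme and the frozen-field step are taken from Turan et al. (2026). The score-difference field appears earlier in Weber (2023), and Gretton et al. (2026) stress that it differs from the true gradient $v_\sigma$. Stéphanovitch and Aamari (2026) prove rates for the nonlinear population flow, and Balasubramanian (2026) bounds the residual drift of finite particle systems. Brown et al. (2026) address the stiffness caused by slow Fourier modes. The step size is governed by the fast end of the spectrum, which is our subject.

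**Smoothed entropies.** Particle descent on a mollified entropy underlies the blob method (Carrillo et al., 2019). The closest descent lemma we know is that of Huix et al. (2024), for variational inference with fixed-variance Gaussian mixtures. Its smoothness constant is polynomial in $N$ and involves a bound on second moments. The proof of Theorem 5.1(i) uses only an upper bound on the Hessian of the target term, so it applies there too. Replacing $\bar p$ by $e^{-U}$ with $\|\nabla^2U\|\le\beta$ gives the constant $L_N-1+\beta$, whose growth in $N$ is optimal.

**Score and attention bounds.** Inequality (2) is well known. Versions appear as a heat-equation gradient estimate in Hamilton (1993) and in empirical Bayes theory (Jiang and Zhang, 2009). The mean-shift map is a form of $L^2$ self-attention, for which Kim et al. (2021) prove an $O(\log N)$ Lipschitz bound in the maximum norm. That is a bound over all inputs. Theorem 5.4 is a spectral obstruction at every equilibrium, and its proof uses an argument of Kahan (1975) on nearly Hermitian matrices.

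**Large steps and thresholds.** Cohen et al. (2021) and Ahn et al. (2022) study gradient descent at steps too large for the minimizers to be stable. The passage from instability to almost-sure non-convergence follows Lee et al. (2016) and Panageas and Piliouras (2017). The decoding threshold of §5.2 is related to the collapse transition of diffusion models (Biroli et al., 2024). There it is crossed as the noise level varies, whereas here minimization drives the particles onto it.

## 8 Conclusion

The frozen-field step inherits the descent property of the JKO scheme up to $\tau\sim\sqrt{\pi/\log N}$, and no further. For well-conditioned high-dimensional targets, every local minimizer imposes a limit of the same order. The kernel drift needs a smaller step, of order at most $1/\log N$. For general distributions, descent is restored by a step that depends on each sample's surprisal.

## 9 Limitations and Future Work

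**The particle model.** We assume that the generator fits its frozen targets exactly, that the $N$ particles persist between steps, and that $v$ is evaluated exactly. Resampled batches, partial fitting and Monte Carlo error are not covered. We report no experiments.

**Implemented operators.** Our kernel drift includes self-interaction. The masked, doubly normalized operator used for image generation needs a separate analysis. Theorems 5.1(i) and 6.1 allow empirical targets, but (A1) describes a population target.

**Constants.** The leading constant in (1) is exact, while the constants in Theorems 5.3 and 5.4 are not. For the kernel step, we prove the existence of a linearly stable fixed point only in the setting of Proposition 6.2.

## References

- K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
- K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.
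- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- D. Brown, Y. Huang, S.-H. Wang, B. Wang. Second order drifting models. arXiv:2608.07924, 2026.
- J. A. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. *Calc. Var. PDE*, 2019.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- M. Deng, H. Li, T. Li, Y. Du, K. He. Generative modeling via drifting. arXiv:2602.04770, 2026.
- A. Gretton, L. K. Wenliang, A. Galashov, J. Thornton, V. De Bortoli, A. Doucet. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.
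- T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. ICML, 2024.
- W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
- W. Kahan. Spectra of nearly Hermitian matrices. *Proc. AMS*, 1975.
- H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. ITCS, 2017.
- A. Stéphanovitch, E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.
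- E. Turan, N. Dufour, M. Ovsjanikov. Generative drifting is secretly score matching: a spectral and variational perspective. arXiv:2603.09936, 2026.
- R. M. Weber. The score-difference flow for implicit generative modeling. *TMLR*, 2023.

## A Proofs for Sections 4 and 5.1

Throughout the appendices, $R=\sqrt{2\log N}$, so that $L_N=\kappa R+3$.

### A.1 Proof of Theorem 4.1 (Curvature–Surprisal Inequality)

After a rigid motion, it suffices to treat $x=0$ and the direction $e_1$. Write $y=(t,y')$ and factor

$$
\bar\mu(t,y')=\bar\mu'(y')\,f_{y'}(t)
$$

into a marginal and a conditional density. The conditional density $f_{y'}$ is a one-dimensional mixture of unit-variance Gaussians. We may therefore define $r\ge0$ by $f_{y'}(t)=(2\pi)^{-1/2}e^{-r(t,y')^2/2}$. Inequality (2) in dimension one gives

$$
|\partial_t\log\bar\mu|=\big|\partial_t(r^2/2)\big|\le r .
$$

In particular, $r$ is $1$-Lipschitz in $t$.

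The chain rule for relative entropy gives

$$
\ell_\mu(0)=\mathrm{KL}\big(\mathcal N(0,I_{d-1})\,\|\,\bar\mu'\big)+\tfrac12\mathbb E\big[r(Z)^2-Z_1^2\big].
$$

The first term is nonnegative, so $\mathbb E\,r(Z)^2\le\rho_\mu(0)^2$. Hence $|\partial_1\ell_\mu(0)|\le\mathbb E\,r(Z)\le\rho_\mu(0)$. Since $\nabla\rho_\mu=\nabla\ell_\mu/\rho_\mu$, the function $\rho_\mu$ is $1$-Lipschitz.

By Gaussian integration by parts,

$$
H_\mu(0)_{11}-1=\mathbb E\,\partial_t^2\log\bar\mu(Z)=\mathbb E\big[Z_1\,\partial_t\log\bar\mu(Z)\big]\le\mathbb E\big[|Z_1|\,r(Z)\big].
$$

Condition on the last $d-1$ coordinates of $Z$. The Gaussian Poincaré inequality bounds the conditional variance of $r(Z)$ by $1$, and $\operatorname{Var}|Z_1|=1-\kappa^2$. Cauchy–Schwarz, applied to the conditional covariance, yields

$$
\mathbb E\big[|Z_1|\,r(Z)\big]\le\kappa\,\mathbb E\,r(Z)+\sqrt{1-\kappa^2}\le\kappa\rho_\mu(0)+0.61 .\qquad\blacksquare
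$$

### A.2 Proof of Theorem 5.1 (Critical Step)

**(i)** Combine (4), (5), Theorem 4.1 and $H_p\succeq0$:

$$
\lambda_{\max}(\nabla^2\Phi)\le\kappa\sqrt{R^2+1}+2.61\le\kappa R+\frac{\kappa}{2R}+2.61\le\kappa R+3 .
$$

The last step uses $R\ge\sqrt{2\log2}$. Taylor's formula gives the descent inequality. Summing it over $n$ and using $F\ge0$ gives the rate.

**(ii)** The hypothesis forces $L_N>6$, and in particular $N\ge7$. Write $N=2M+n_0$ with $n_0\in\{1,2\}$ and $M\ge3$. Put $D=\sqrt{2\log M}$. Place $n_0$ particles at the origin and $M$ particles at each of $\pm De_1$. Then $m_q(y)=m(y_1)e_1$, where

$$
m(t)=D\,\frac{2\sinh Dt}{n_0+2\cosh Dt}.
$$

The function $m$ is odd, strictly increasing and smaller than $D$. Therefore

$$
\lambda:=1-\frac{\mathbb E\,m(D+Z_1)}{D}\in(0,1).
$$

Take $p=\mathcal N(0,(\lambda^{-1}-1)I)$, for which $\nabla\ell_p(x)=\lambda x$ and $H_p=(1-\lambda)I$. Then $\nabla\ell_p=\nabla\ell_q$ at $0$ and at $\pm De_1$. So this configuration $\mathbf x^*$ is a critical point of $\Phi$.

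For $t\ge0$ we have $m(t)\ge D\tanh(Dt/2)\ge D(1-2e^{-Dt})$. Also $\mathbb E[|Z_1|e^{-D|Z_1|}]\le\kappa/D^2$. Thus

$$
H_q(0)_{11}=\mathbb E[Z_1m(Z_1)]\ge\kappa\,(D-2/D).
$$

Since $N/M\le8/3<e$, we have $R^2-D^2\le2$, and so $R-D\le1/D$. Move one central particle in direction $e_1$. By (4) and $D\ge\sqrt{2\log3}$, the top eigenvalue $\Lambda$ of $\nabla^2\Phi(\mathbf x^*)$ satisfies

$$
\Lambda\ge\kappa R-\frac{3\kappa}D-1\ge\kappa R-3=L_N-6 .
$$

Let $\mathbf e$ be a corresponding unit eigenvector. One step from $\mathbf x^*+t\mathbf e$ changes $\Phi$ by

$$
\tfrac12\Lambda t^2\big((1-\tau\Lambda)^2-1\big)+o(t^2).
$$

Since $\tau\Lambda>2$, this is positive for small $t\ne0$. $\blacksquare$

### A.3 Proof of Corollary 5.2 (No Universal Step)

Choose $N$ with $\tau(L_N-6)>2$, and take $p$ and $q$ from Theorem 5.1(ii). Let $q^\delta=q*\mathcal N(0,\delta^2I)$.

The score of $q^\delta*\varphi$ is $(\tilde m_\delta(y)-y)/(1+\delta^2)$. Here $\tilde m_\delta(y)$ is a convex combination of the particles that depends continuously on $(\delta,y)$. Hence $v[q^\delta]\to v[q]$ locally uniformly as $\delta\to0$, with a uniform bound of linear growth. It follows that $q^\delta$ and its image under the step converge in $W_2$ to $q$ and its image.

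The function $\ell_p-\ell_q$ is continuous with at most quadratic growth, so (3) shows that $F$ is $W_2$-continuous. The strict increase therefore persists for small $\delta>0$. $\blacksquare$

## B Proofs for Sections 5.2 and 5.3

We translate so that $x_0=0$ in (A2). "For large $N$" means for $N$ above a constant depending only on $\eta$. For such $N$, (A2) gives

$$
|x|>R/2\quad\Longrightarrow\quad|a(x)|\ge\eta R/4 .\tag{6}
$$

### B.1 Proof of Theorem 5.3 (Every Local Minimizer Is Sharp)

Let $\mathbf x$ be a critical point with $\nabla^2\Phi\succeq0$. Define

$$
\psi_i(z)=-\log w_i(x_i+z)=\log\sum_j\exp\Big(z\cdot(x_j-x_i)-\tfrac12|x_j-x_i|^2\Big).
$$

This function is nonnegative and convex. Its derivatives $\nabla\psi_i(z)=m_q(x_i+z)-x_i$ and $\nabla^2\psi_i(z)=C_q(x_i+z)$ are bounded. Criticality gives

$$
\mathbb E\,\nabla\psi_i(Z)=-\nabla\ell_q(x_i)=-\nabla\ell_p(x_i)=a(x_i).
$$

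**Step 1: Typical particles.** Let $X\sim q$, and let $\mathrm{mmse}(s)$ be the minimum mean-square error of $X$ given $\sqrt sX+Z$. The averages over $i$ of $\mathbb E|\nabla\psi_i(Z)|^2$ and of $\operatorname{tr}H_q(x_i)$ both equal $\mathrm{mmse}(1)$.

The identity of Guo et al. (2005) states that $I(X;X+Z)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$. Since $\mathrm{mmse}$ is nonincreasing, $\mathrm{mmse}(1)\le2I(X;X+Z)\le R^2$. By Markov's inequality, at least $N/2$ indices satisfy

$$
\mathbb E|\nabla\psi_i(Z)|^2+\operatorname{tr}H_q(x_i)\le4R^2 .
$$

Call these indices typical.

**Step 2: Typical particles can be recognized.** Let $i$ be typical. By (A1), $H_p(x_i)$ has $k$ orthonormal eigenvectors with eigenvalue at least $\eta$. One of them, $u$, satisfies $u^\top H_q(x_i)u\le4R^2/k\le\eta/2$. Move particle $i$ alone in direction $u$. By (4) and Cauchy–Schwarz,

$$
\frac\eta2\le\mathbb E\big[w_i(x_i+Z)(u\cdot Z)^2\big]\le\sqrt{3\,\mathbb E\,w_i(x_i+Z)^2}.
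$$

As $0\le w_i\le1$, we obtain $A_i:=\mathbb E\,w_i(x_i+Z)\ge\theta:=\eta^2/12$.

**Step 3: Some typical particle is far from the origin.** We have $\int\varphi(y-x_i)^2/\varphi(y)\,dy=e^{|x_i|^2}$. Cauchy–Schwarz therefore gives $A_i^2\le e^{|x_i|^2}\int w_i\varphi$. Since $\sum_iw_i=1$,

$$
\sum_iA_i^2\,e^{-|x_i|^2}\le1 .
$$

So at most $\theta^{-2}e^{R^2/4}=\theta^{-2}\sqrt N$ typical particles satisfy $|x_i|\le R/2$. For large $N$, we can fix a typical $i$ with $|x_i|>R/2$. By (6),

$$
b:=|\mathbb E\,\nabla\psi_i(Z)|\ge\eta R/4 .
$$

**Step 4: The mean of $\psi_i$ is $O(R)$.** From $A_i\ge\theta$ we get $\mathbb P(\psi_i(Z)\le\log(2/\theta))\ge\theta/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi_i(Z)\le4R^2$. Chebyshev's inequality then yields

$$
\mathbb E\,\psi_i(Z)\le\log(2/\theta)+2R\sqrt{2/\theta}\le Tb/2,
$$

where $T>0$ depends only on $\eta$.

**Step 5: A steep nonnegative convex function with small mean must bend.** Let $u=\mathbb E\nabla\psi_i(Z)/b$ and $f(t)=\mathbb E[\psi_i(Z)\mid u\cdot Z=t]$. Then $f$ is nonnegative and convex, and

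$$
\mathbb Ef(Z_1)\le Tb/2,\qquad\mathbb Ef'(Z_1)=b,\qquad\mathbb Ef''(Z_1)=u^\top H_q(x_i)u .
$$

Convexity and Jensen's inequality give $Tf'(-T)\le f(0)-f(-T)\le\mathbb Ef(Z_1)$. Hence $f'(-T)\le b/2$, and

$$
\frac b2\le\mathbb Ef'(Z_1)-f'(-T)\le\int_{-T}^\infty f''(t)\,\mathbb P(Z_1>t)\,dt\le\sqrt{2\pi}\,e^{T^2/2}\,\mathbb Ef''(Z_1).
$$

The last inequality holds because the Gaussian Mills ratio is decreasing. By (4) and (A1),

$$
\lambda_{\max}(\nabla^2\Phi)\ge\frac{\eta\,e^{-T^2/2}}{8\sqrt{2\pi}}\,R-\frac1\eta .
$$

This proves the lower bound for large $N$. The upper bound is Theorem 5.1(i).

**Step 6: Stability.** A critical point is linearly stable exactly when $0\preceq\nabla^2\Phi\preceq(2/\tau)I$. This gives the instability claim.

For existence, (5) gives $\Phi\ge\sum_i\ell_p(x_i)-N\log N$. The density $\bar p$ is bounded and vanishes at infinity, so $\ell_p(x)\to\infty$ as $|x|\to\infty$ by Fatou's lemma. Hence $\Phi$ has a global minimizer, and this minimizer is linearly stable when $\tau\le2/L_N$. $\blacksquare$

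### B.2 Proof of Theorem 5.4 (Step Limit for the Kernel Drift)

Put

$$
K_{ij}=e^{-|x_i-x_j|^2/2},\qquad s_i=\sum_jK_{ij}\ge1,\qquad w_{ij}=K_{ij}/s_i,
$$

and write $m_i=m_q(x_i)=\sum_jw_{ij}x_j$ and $C_i=C_q(x_i)$. The Jacobian of the kernel step is $I-\tau J$, where

$$
(J\mathbf u)_i=\big(C_i-C_p(x_i)\big)u_i+\sum_jw_{ij}u_j+\sum_jw_{ij}\,(x_j-m_i)\,\big((x_i-x_j)\cdot u_j\big).\tag{7}
$$

Suppose that $\mathbf x$ is a linearly stable fixed point. Then every eigenvalue of $J$ has real part in $[0,2/\tau]$.

**Step 1: $J$ is nearly symmetric.** Conjugating by $\operatorname{diag}(\sqrt{s_i})$ replaces $w_{ij}$ by $\sqrt{w_{ij}w_{ji}}$. So $J$ is similar to $B+\Gamma$, with $d\times d$ blocks

$$
B_{ij}=\delta_{ij}\big(C_i-C_p(x_i)\big)+\sqrt{w_{ij}w_{ji}}\;I,\qquad\Gamma_{ij}=\sqrt{w_{ij}w_{ji}}\,(x_j-m_i)(x_i-x_j)^\top .
$$

The matrix $B$ is symmetric. Inequality (2) at $y=x_i$ gives $\operatorname{tr}C_i\le2\log(N/s_i)\le R^2$. Moreover, $w_{ji}|x_i-x_j|^2\le\sup_tt^2e^{-t^2/2}<1$. In Frobenius norm, therefore,

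$$
\|\Gamma\|_F^2\le\sum_{i,j}w_{ij}|x_j-m_i|^2=\sum_i\operatorname{tr}C_i\le NR^2 .
$$

**Step 2: Kahan's argument.** Take a Schur form $Q^*(B+\Gamma)Q=\Lambda+U$, with $Q$ unitary, $\Lambda$ diagonal and $U$ strictly upper triangular. Let the subscripts $h$ and $s$ denote Hermitian and skew-Hermitian parts.

Comparing skew-Hermitian parts off the diagonal gives $\|U_h\|_F=\|U_s\|_F\le\|\Gamma_s\|_F$. Set $B'=Q(\operatorname{Re}\Lambda)Q^*$. Comparing Hermitian parts then gives

$$
\|B-B'\|_F\le\|\Gamma_h\|_F+\|\Gamma_s\|_F\le\sqrt2\,\|\Gamma\|_F .
$$

By stability, $0\preceq B'\preceq(2/\tau)I$, and the diagonal blocks of $B'$ obey the same bounds. Since $\sum_i\|B_{ii}-B'_{ii}\|_F^2\le2NR^2$, at least $N/2$ indices satisfy

$$
\|B_{ii}-B'_{ii}\|_F\le2R,\qquad\text{where }B_{ii}=C_i-C_p(x_i)+w_{ii}I .
$$

Call these indices typical.

**Step 3: Typical particles have large self-weight.** Let $i$ be typical. Take the trace of $B_{ii}$ over a $k$-dimensional subspace on which $C_p(x_i)\succeq\eta I$. Since $B'_{ii}\succeq0$,

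$$
-2R\sqrt k\le R^2-\eta k+k\,w_{ii}.
$$

The hypothesis on $k$ reads $R/\sqrt k\le\eta/6$. Hence $w_{ii}\ge\eta-\eta/3-\eta^2/36\ge\eta/2$, that is, $s_i\le2/\eta$.

**Step 4: Some typical particle is far from the origin.** Let $S$ be the set of typical indices with $|x_i|\le R/2$. If $S$ is nonempty, the average of $\frac12|x_i-x_j|^2$ over $S\times S$ is the variance of these points, which is at most $R^2/4$. By Jensen's inequality,

$$
\frac{|S|^2}{\sqrt N}\le\sum_{i,j\in S}K_{ij}\le\frac{2|S|}\eta .
$$

Thus $|S|\le2\sqrt N/\eta$. For large $N$, we can fix a typical $i$ with $|x_i|>R/2$.

**Step 5: A large diagonal block.** At a fixed point, $m_i=m_p(x_i)$. So (6) gives $|m_i-x_i|\ge\eta R/4$. Keeping only the term $j=i$ in the covariance gives $C_i\succeq w_{ii}(x_i-m_i)(x_i-m_i)^\top$. Together with (A1), this yields

$$
\frac{\eta^3R^2}{32}-\frac1\eta\le\lambda_{\max}(B_{ii})\le\frac2\tau+2R .
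$$

For large $N$, this forces $2/\tau\ge\eta^3R^2/64$, which is $\tau\le64/(\eta^3\log N)$. $\blacksquare$

### B.3 Proof of Corollary 5.5 (Non-Convergence)

Write the update as $T=\mathrm{Id}+\tau g$, where $g$ is smooth on $\mathbb R^{Nd}$.

**Preimages of null sets.** Let $S_\tau=\{\det DT=0\}$. Each point belongs to $S_\tau$ for at most $Nd$ values of $\tau$. The standard Gaussian measures of the sets $S_\tau$ therefore sum to at most $Nd$, so $S_\tau$ is null for all but countably many $\tau$. For such $\tau$, the inverse function theorem shows that preimages of null sets under $T$ are null.

For the kernel step, $\det DT$ is real-analytic. When all particles coincide at $x$, formula (7) gives $DT=I-\tau\Pi+\tau\,I_N\otimes C_p(x)$, where $\Pi$ is the orthogonal projection that averages over particles. If $p$ is not supported on a hyperplane, then $C_p(x)\succ0$, and $DT$ is invertible for $\tau\le1$. So $S_\tau$ is null for all these $\tau$.

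**Trapped sets are null.** Let $A=DT(\mathbf x^*)$ at a fixed point that is not linearly stable. Split $\mathbb R^{Nd}=E^u\oplus E^{cs}$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. Then $E^u\ne\{0\}$.

Choose $\delta>0$ and norms such that $|A\xi|\ge(1+3\delta)|\xi|$ on $E^u$ and $|A\xi|\le(1+\delta)|\xi|$ on $E^{cs}$. Use the maximum of the two norms on the sum. Take a closed ball around $\mathbf x^*$ on which $T-A$ is $\delta$-Lipschitz.

Suppose that two orbits stay in this ball, and that their difference $\xi\ne0$ satisfies $|\xi^u|\ge|\xi^{cs}|$. After one step, the $E^u$ component has norm at least $(1+2\delta)|\xi^u|$, and the $E^{cs}$ component has norm at most $(1+2\delta)|\xi^u|$. So the inequality persists and the difference grows geometrically, which is impossible. Hence the closed set of points whose orbits stay in the ball meets each translate of $E^u$ at most once. By Fubini's theorem, it is null.

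**Conclusion.** Above the threshold, no fixed point is linearly stable. The interiors of countably many such balls cover all fixed points. A convergent orbit tends to a fixed point, so it eventually stays in one of these balls. Its initial point thus lies in a countable union of iterated preimages of null sets. $\blacksquare$

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1 (Descent on $\mathcal P_2$)

Fix $x,u\in\mathbb R^d$, and put

$$
\rho=\rho_q(x),\qquad\Delta=\ell_q(x)+\nabla\ell_q(x)\cdot u-\ell_q(x+u).
$$

We claim that $\Delta\le\frac12(\kappa\rho+2)|u|^2$.

Suppose first that $|u|\le4/\kappa$. Taylor's formula, Theorem 4.1 and $\rho_q(x+tu)\le\rho+t|u|$ give

$$
\Delta\le|u|^2\int_0^1(1-t)\big(\kappa\rho+\kappa t|u|+0.61\big)\,dt\le\tfrac12\big(\kappa\rho+\tfrac43+0.61\big)|u|^2 .
$$

Suppose instead that $|u|>4/\kappa$. Since $\rho_q$ is $1$-Lipschitz,

$$
\ell_q(x)-\ell_q(x+u)=\tfrac12\big(\rho^2-\rho_q(x+u)^2\big)\le\rho\big(\rho-\rho_q(x+u)\big)\le\rho|u| .
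$$

Together with $|\nabla\ell_q(x)|\le\rho$, this gives $\Delta\le2\rho|u|\le\frac12\kappa\rho|u|^2$. The claim follows.

Since $\nabla^2\ell_p\preceq I$, the claim implies

$$
(\ell_p-\ell_q)(x+u)-(\ell_p-\ell_q)(x)\le-v[q](x)\cdot u+\tfrac12(\kappa\rho+3)|u|^2 .
$$

Take $u=u(x)$ and integrate against $q$. The last term of (3) adds at most $\frac12\int|u|^2dq$, which proves the first inequality.

Finally, $|v[q]|\le\rho_p+\rho_q$ grows at most linearly. So $u=\tau v[q]$ lies in $L^2(q)$, and substituting it gives the second inequality. $\blacksquare$

### C.2 Proof of Proposition 6.2 (Simplex Equilibrium)

Here $m_p(x)=x/2$ and $C_p=I/2$. Put $r^2=\log(N+1)$. The simplex satisfies

$$
\sum_ix_i=0,\qquad x_i\cdot x_j=r^2\Big(\delta_{ij}-\frac1N\Big),\qquad\sum_ix_ix_i^\top=r^2P,
$$

where $P$ is the orthogonal projection onto its span.

For $i\ne j$ we have $K_{ij}=1/(N+1)$. Hence $w_{ij}=\frac12\delta_{ij}+\frac1{2N}$ for all $i,j$, and $m_i=x_i/2=m_p(x_i)$. So the simplex is a fixed point. Also $C_i=\frac14x_ix_i^\top+\frac{r^2}{2N}P$, and (7) becomes

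$$
(J\mathbf u)_i=C_iu_i+\frac1{2N}\sum_ju_j+\frac1{2N}\sum_j\Big(x_j-\frac{x_i}2\Big)\big((x_i-x_j)\cdot u_j\big).
$$

Translating all particles by $t$ shifts $m_i$ by $t$ and $m_p(x_i)$ by $t/2$. Translations therefore form an invariant subspace with eigenvalue $1/2$. The remaining eigenvalues are those of the compression of $J$ to $\{\sum_iu_i=0\}$.

Each $\mathbf u$ in this subspace can be written as $u_i=Mx_i$ with $M=MP$. Set $c_i=x_i\cdot u_i$ and $S=\frac12P(M+M^\top)P$, and use primes for a second such vector $\mathbf u'$. Substitution gives

$$
\langle\mathbf u',J\mathbf u\rangle=\frac14\sum_ic_ic_i'+\frac1{4N}\Big(\sum_ic_i\Big)\Big(\sum_ic_i'\Big)+\frac{r^4}N\operatorname{tr}(SS').
$$

This form is symmetric and positive semidefinite. Moreover,

$$
\frac1N\Big(\sum_ic_i\Big)^2\le\sum_ic_i^2\le r^2\Big(1-\frac1N\Big)|\mathbf u|^2,\qquad r^2\|S\|_F^2\le r^2\|M\|_F^2=|\mathbf u|^2,
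$$

with equality throughout for the dilation $M=P$.

The spectrum of $J$ is therefore real and nonnegative, and its largest element is $\frac12(1+\frac1N)\log(N+1)$, which exceeds $1/2$. Linear stability holds exactly when $\tau$ times this number is at most $2$.

Finally, $(1+\frac1N)\log(N+1)$ increases with $N$. It equals $3.99\ldots$ at $N=49$ and $4.01\ldots$ at $N=50$. $\blacksquare$
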